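\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,natbib,parskip,enumerate}

\newtheorem{theo}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Which Designs Admit P-Values\\ for High-Dimensional Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
P-values for high-dimensional regression rest on sufficient conditions, such as
successful screening or a well-conditioned design. We ask what is necessary. The
design is fixed and arbitrary, the errors are Gaussian, and level and power are
required uniformly over coefficient vectors with at most $s$ non-zero entries,
however small. Up to powers of $\log p$ in sparsity and signal size, all $p$
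coefficients can be tested at the parametric rate if and only if no normalized
column is close to a combination of the others with $\ell_1$-norm at most $s$.
This criterion can be checked by quadratic programming, and it also governs
control of the family-wise error and false discovery rates. Whenever any method
succeeds in this sense and the noise level is known, debiased p-values obtained
by convex programming match its worst-case power up to a small additive error.
They are valid in finite samples, at a sparsity that is smaller by a
polylogarithmic factor. We also show that every design with $p\ge 2n$ is subject
to the $\sqrt n$ sparsity barrier, up to logarithms. Under a compatibility
condition, we determine the minimax error of every linear functional within a
factor of order $\log p$. The proofs show that, in Gaussian noise, exactly sparse
vectors can imitate any shift in an $\ell_1$-ball.
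\end{abstract}

\section{Introduction}

There are by now several ways to attach p-values to the coefficients of a linear
model with more variables than observations. One of the first was the multi-split
method of \citet{mmb}, which builds on \citet{wr}. For a fixed design, it gives
asymptotic control of the family-wise error rate (FWER) and the false discovery
rate (FDR), provided that a screening step retains all relevant variables. In
practice this excludes small non-zero coefficients. Debiased estimators
\citep{zz,vdg14,jm14} tolerate small coefficients, but place conditions on the
design and on the number $s$ of active variables.

All these conditions are sufficient. If a given design violates them, another
method might still work, perhaps one that searches over all subsets of variables.
If it satisfies them, another method might still be more powerful. Existing lower
bounds do not decide the matter for a given matrix. \citet{cg} and \citet{jm18}
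show that the parametric rate requires $s\lesssim\sqrt n/\log p$ in the worst
case over random designs with unknown covariance, when $p$ is larger than $s^2$.
\citet{xh} treat general linear functionals for random designs, and \citet{cltz}
find a quadratic sample size requirement for sup-norm recovery when the instance
may depend on the design. Efficiency bounds \citep{vdg14,jvdg,vdg19} use a
least favorable direction that has to stay inside the model.

The situation is different for convex parameter sets. There the difficulty of a
linear functional is given, for every design, by a modulus of continuity
\citep{donoho}. \citet{akk} develop this theory for regression with an
$\ell_1$-bound. The work closest to ours is that of \citet{jn}. They give a
verifiable design condition for sup-norm recovery, and prove that it is necessary
if the guarantee has to extend to non-sparse vectors with a small $\ell_1$-tail.
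Neither argument applies to exactly sparse vectors. For such unions of
subspaces, the general upper and lower bounds differ by the square root of the
logarithm of the number of subspaces \citep{cl04}, here about $\sqrt{s\log p}$.

We show that exact sparsity gives almost no advantage over an $\ell_1$-ball of
radius $s$. This leads to the following answer, for Gaussian errors of known
variance. Measure coefficients in units of the standard error they would have in
an orthogonal design. Suppose that each coefficient can be tested by some method,
at any computational cost, with uniform level over $s$-sparse vectors and uniform
power against the value $A$. Then one explicit polynomial-time procedure has, for
each variable, almost the worst-case power of the best test at sparsity $s$. It
is valid for sparsity up to order $s/\{A^2(\log p)^{3/2}\}$. No other assumption
on the design is made. For $A$ bounded by a power of $\log p$, we obtain a design
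condition that is necessary and sufficient up to logarithms, and there is no gap
between computable and arbitrary tests beyond these logarithms.

The procedure is assembled from known parts: the statistic of \citet{zz}, the
initial estimator of \citet{jn}, and an explicit allowance for bias as in
\citet{buhlmann} and \citet{akk}. Our contribution is the converse. It uses
moment matching \citep{lns,cl11}. The fact that sparse contamination can hide a
common shift of Gaussian means is known from work on the empirical null
distribution \citep{cj,cdrv,kg}. We apply that idea to each coefficient
separately, with shifts chosen from the design.

Section~\ref{sec:method} describes the procedure and the imitation theorem behind
the lower bounds. Error control and optimality are established in
Section~\ref{sec:error}. Section~\ref{sec:examples} has examples, and
Section~\ref{sec:ext} treats general linear functionals and unknown noise level.
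All proofs are in the appendix.

\section{Fixed Designs and High-Dimensional Testing}\label{sec:method}

We observe
\[
 Y=X\beta+\varepsilon,\qquad \varepsilon\sim\calN(0,\sigma^2I_n),
\]
where $X$ is a fixed $n\times p$ matrix and $p\ge3$. The columns $X_j$ have
Euclidean norm $\|X_j\|=1$, so the parametric rate corresponds to $|\beta_j|$ of
order $\sigma$. Until Section~\ref{sec:sigma}, $\sigma$ is known and equal to 1.
We write $L=\log p$ and
\[
 \Theta(s)=\{\beta\in\R^p:\|\beta\|_0\le s\}.
\]
The hypotheses are $H_{0,j}:\beta_j=0$. Tests and selection rules may be
randomized. The standard normal distribution function is $\Phi$, and
$\bar\Phi=1-\Phi$.

The design will enter through the distances
\begin{equation}\label{eq:D}
 D_j(\rho)=\min\big\{\|X_j-X\gamma\|:\ \gamma_j=0,\ \|\gamma\|_1\le\rho\big\},
 \qquad D(\rho)=\min_j D_j(\rho).
\end{equation}
They lie in $[0,1]$, are non-increasing in $\rho$, and are computed by convex
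quadratic programming.

\subsection{Error control by screening}

In the multi-split method, one half of the data selects a set $\tilde S$ and the
other half provides least squares tests within $\tilde S$. The tests are exact if
$\tilde S$ contains the support of $\beta$. A short list cannot do this uniformly
over $\Theta(s)$, since very small coefficients leave almost no trace in the
data. The question is how much harm such coefficients can do to a procedure that
is designed to withstand them.

Comparing two sparse vectors gives a partial answer. By Maurey's sampling
argument, a vector $X\gamma$ with $\|\gamma\|_1\le\rho$ lies within
$\rho/\sqrt s$ of a combination of $s$ of the same columns. Testing therefore
requires that $D_j(\rho)$ is not small for $\rho$ of order $\sqrt s$. Debiasing,
on the other hand, needs this for $\rho$ of order $s$. We will see that the second
requirement is the correct one.

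\subsection{FWER and FDR control by debiasing}\label{sec:proc}

The procedure takes as input an integer sparsity bound $k\ge1$ and a bias
tolerance $\eta\in(0,1]$. Put $\lambda=\sqrt{8L}$.
\begin{enumerate}
\item Find the smallest $\rho\in\{1,\ldots,p\}$ with
 \begin{equation}\label{eq:cert}
  \rho D(\rho)\ge 8k\lambda/\eta .
 \end{equation}
 If there is none, set all $\tilde P_j=1$ and stop.
\item Let $u_j$ be the optimal residual in (\ref{eq:D}), rescaled to unit length.
\item Compute, by linear programming,
 \begin{equation}\label{eq:pilot}
  \hat\beta\in\arg\min\Big\{\|b\|_1:\ \max_j|u_j^T(Y-Xb)|\le\lambda\Big\},
 \end{equation}
 with $\hat\beta=0$ if the program is infeasible.
\item For each $j$, put $Z_j=u_j^T(Y-\sum_{l\ne j}X_l\hat\beta_l)$ and
 \begin{equation}\label{eq:pval}
  \tilde P_j=\min\big\{1,\ 2\bar\Phi(|Z_j|-\eta)+p^{-3}\big\}.
 \end{equation}
\end{enumerate}
The adjusted p-values are $P_j=p\tilde P_j$, without truncation at 1. For FWER
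control at level $\alpha$, we select $\{j:P_j\le\alpha\}$. For FDR control at
level $q$, we select the variables with the $i$ smallest adjusted p-values, where
$i$ is the largest index with $P_{(i)}\le iq/\sum_{l=1}^p l^{-1}$, and nothing if
there is no such index.

Step 1 does not involve $Y$. It checks on the actual design that the bias of
$Z_j$ can be bounded by $\eta$.

\subsection{Imitating a dense shift with sparse vectors}

The lower bounds follow from the next result. Here $\TV$ is the total variation
distance between the laws of two random vectors.

\begin{theo}\label{theo:imit}
Let $18L\le s\le p$ and $0<\theta\le\sqrt L$, and let $m\in\R^p$ satisfy
$\|m\|_1\le s\theta/(500L)$. There are random vectors $\zeta^0,\zeta^1\in\R^p$,
each with independent coordinates and independent of $\varepsilon$, with the
following properties.
\begin{enumerate}[(i)]
\item For $i=0,1$, we have $\Prob[\|\zeta^i\|_0>s/3]\le p^{-4}$, and
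 $\zeta^i_l=0$ whenever $m_l=0$.
\item For every design with unit columns,
 \[
  \TV\big(Xm+X\zeta^0+\varepsilon,\ X\zeta^1+\varepsilon\big)\le p^{-3}.
 \]
\item $\E\zeta^1-\E\zeta^0=m$. For all $l$, we have $|\zeta^0_l|\le2\theta$,
 $|\zeta^1_l|\le\theta+|m_l|$ and $\Prob[\zeta^0_l\ne0]\le1/4$.
\end{enumerate}
\end{theo}

The vector $m$ may have $p$ non-zero entries. With $\theta=\sqrt L$, any shift of
$\ell_1$-norm at most
\begin{equation}\label{eq:r}
 r_s=\frac{s}{500\sqrt L}
\end{equation}
can thus be reproduced by passing from one distribution on sparse vectors to
another. The noise is essential for this.

\section{Error Control and Optimality}\label{sec:error}

\subsection{Assumptions}

Let $\Pi_j(s,\alpha,a)$ be the best worst-case power for variable $j$. That is,
it is the supremum of
\[
 \inf\{\E_\beta\varphi:\ \beta\in\Theta(s),\ |\beta_j|=a\}
\]
over all tests $\varphi$ with $\E_\beta\varphi\le\alpha$ for every
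$\beta\in\Theta(s)$ with $\beta_j=0$. The test may be tailored to $X$, $j$, $s$,
$\alpha$ and $a$.

We call the design \emph{$(s,A)$-testable} if $\Pi_j(s,1/4,A)\ge3/4$ for all $j$.
This says only that some valid tests have some power, and it is the sole design
assumption in this section. Similarly, a selection rule $\hat S$ has
\emph{resolution $A$ on $\Theta(s)$} if $\Prob_\beta[j\in\hat S]\ge3/4$ for all
$j$ and all $\beta\in\Theta(s)$ with $|\beta_j|\ge A$.

The power of the two-sided z-test at level $\alpha$ and mean $d$ is denoted by
\[
 G(\alpha,d)=\Phi(d-z_{\alpha/2})+\Phi(-d-z_{\alpha/2}),
 \qquad z_{\alpha/2}=\bar\Phi^{-1}(\alpha/2).
\]

\subsection{FWER and FDR control}

\begin{theo}\label{theo:valid}
For every design and every $\beta\in\Theta(k)$, the p-values of
Section~\ref{sec:proc} satisfy $\Prob_\beta[\tilde P_j\le\alpha]\le\alpha$ for
all $\alpha\in(0,1)$ whenever $\beta_j=0$. The two selection rules control FWER
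and FDR at their nominal levels. If Step 1 finds a value $\rho$, then for all $j$
and $\alpha\in[p^{-2},1)$,
\begin{equation}\label{eq:power}
 \Prob_\beta[\tilde P_j\le\alpha]\ \ge\
 G\big(\alpha,|\beta_j|D_j(\rho)\big)-2\eta-2/p .
\end{equation}
\end{theo}

\subsection{Limits for arbitrary procedures}

The same distances bound the power of every valid test.

\begin{theo}\label{theo:env}
Let $18L\le s\le p$. For every design, all $j$, $a>0$ and $\alpha\in[p^{-2},1)$,
\[
 \Pi_j(s,\alpha,a)\ \le\ G\big(\alpha,\,aD_j(r_s/a)\big)+1/p .
\]
In particular, an $(s,A)$-testable design has $D(r_s/A)\ge1/A$.
\end{theo}

A rule that controls the FDR need not give a valid test for each variable, so it
requires a separate argument.

\begin{theo}\label{theo:fdr}
Let $18L\le s\le p$. If a selection rule has FDR at most $0.1$ on $\Theta(s)$ and
resolution $A$ on $\Theta(s)$, then $D\big(s/(4000AL^{3/2})\big)\ge1/A$.
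\end{theo}

\subsection{Optimality}

We now state the main result. Put $\rho_s=s/(2500AL)$ and $C_0=120\,000$. The
constants have not been optimized.

\begin{theo}\label{theo:main}
Let $18L\le s\le p$ and let the design be $(s,A)$-testable. Run the procedure
with $\eta\in(0,1]$ and
\begin{equation}\label{eq:k}
 1\le k\le\frac{\eta\,s}{C_0A^2L^{3/2}} .
\end{equation}
Then Step 1 succeeds. For all $j$, all $a>0$, all $\alpha\in[p^{-2},1)$ and all
$\beta\in\Theta(k)$ with $|\beta_j|\ge a$,
\begin{equation}\label{eq:main}
 \Pi_j(s,\alpha,a)-\frac1p\ \le\ G\big(\alpha,aD_j(\rho_s)\big)\ \le\
 \Prob_\beta[\tilde P_j\le\alpha]+2\eta+\frac2p .
\end{equation}
\end{theo}

The procedure knows neither $s$ nor $A$. One set of p-values serves for all
signal sizes and all levels down to $p^{-2}$, which includes the Bonferroni level
$0.05/p$. No constant factor is lost in the signal size. The price is the smaller
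sparsity in (\ref{eq:k}). A failure of Step 1 is informative as well: it proves
that the design is not $(s,A)$-testable for any pair with $18L\le s\le p$ that
satisfies (\ref{eq:k}).

Ignoring logarithms, we obtain a characterization.

\begin{coro}\label{coro:equiv}
Consider a sequence of designs with $p\to\infty$, and sparsities $s\le p$ that
grow faster than every power of $L$. Fix $\alpha\in(0,0.1]$. The following
statements are equivalent. Each is to hold for some constant $C>0$ and all large
$p$, with $k=\lfloor s/L^C\rfloor$ and $A=L^C$.
\begin{enumerate}[(a)]
\item $D(s/L^C)\ge L^{-C}$.
\item The design is $(k,A)$-testable.
\item Some rule has FWER at most $\alpha$ and resolution $A$ on $\Theta(k)$.
\item Some rule has FDR at most $\alpha$ and resolution $A$ on $\Theta(k)$.
\item The rule $\{j:P_j\le\alpha\}$ of Section~\ref{sec:proc}, with inputs $k$
 and $\eta=0.1$, has FWER at most $\alpha$ and resolution $A$ on $\Theta(k)$.
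\end{enumerate}
\end{coro}

Theorem~\ref{theo:main} compares two different sparsity levels. Since $D_j$ is
monotone, it can change appreciably at only a few scales. At the other scales,
the procedure is nearly efficient among the tests that are valid at its own
sparsity.

\begin{coro}\label{coro:same}
Let $18L\le s\le p$ and let the design be $(s,A)$-testable. Let $Q$ be the
smallest power of two with $Q\ge C_0A^2L^{3/2}/\eta$. Fix $j$ and $\delta>0$. For
all but at most $(\log_2Q)(\log A)/\log(1+\delta)$ of the powers of two
$k\in[18L,s/Q]$, the procedure with inputs $k,\eta$ satisfies
\[
 \Prob_\beta[\tilde P_j\le\alpha]\ \ge\ \Pi_j(k,\alpha,a)-2\eta-3/p
\]
for all $a>0$, $\alpha\in[p^{-2},1)$ and $\beta\in\Theta(k)$ with
$|\beta_j|\ge(1+\delta)a$.
\end{coro}

Suppose that $s$ is a power of $p$, that $A$ and $1/\eta$ are bounded by powers
of $L$, and that $\delta$ is fixed. Then there are of order $\log p$ scales, of
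which $O((\log\log p)^2)$ are exceptional.

\subsection{A sparsity barrier for every design}

\begin{coro}\label{coro:barrier}
In every design, fewer than $2n$ indices $j$ have $D_j(2\sqrt n)>0$. For all
other $j$, and for $18L\le s\le p$ and $\alpha\in[p^{-2},1)$,
\[
 \Pi_j(s,\alpha,a)\le\alpha+1/p
 \qquad\text{whenever}\qquad 0<a\le\frac{s}{1000\sqrt{nL}} .
\]
\end{coro}

With the customary scaling $\|X_j\|^2=n$, the undetectable size is
$\sigma s/(1000\,n\sqrt{\log p})$. So for $p\ge2n$, no fixed design allows all
coefficients to be tested at rate $n^{-1/2}$ once $s\gg\sqrt{n\log p}$. This
includes designs chosen by an experimenter and the case of $p$ proportional to
$n$. It applies to sample splitting with any screening rule and any aggregation,
if validity on all of $\Theta(s)$ is required.

\section{Examples}\label{sec:examples}

\subsection{Gaussian designs}

Draw a matrix $\tilde X$ with independent $\calN(0,\Sigma)$ rows, normalize its
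columns, and hold the result fixed. Assume that $\Sigma_{jj}=1$, that
$\Omega=\Sigma^{-1}$ has a bounded diagonal, and that $p\to\infty$ with $L=o(n)$.
The unit vector $v_j$ in the direction of $\tilde X\Omega e_j$ is uniform on the
sphere and independent of the columns $X_l$, $l\ne j$. With probability tending
to one, uniformly in $j$ and $\rho$,
\[
 D_j(\rho)\ \ge\ v_j^TX_j-\rho\max_{l\ne j}|v_j^TX_l|\ \ge\
 \Omega_{jj}^{-1/2}-C\rho\sqrt{L/n}-o(1).
\]
Such designs therefore reach the limit of Corollary~\ref{coro:barrier} up to
logarithms.

\citet{mmb} use $\Sigma_{jl}=0.5^{|j-l|}$ in their simulations. For $1<j<p$,
regression on the two neighbors has coefficients $0.4$ and residual variance
$1/\Omega_{jj}=0.6$. Hence $D_j(\rho)\to\sqrt{0.6}$ for $1\le\rho=o(\sqrt{n/L})$,
and there are no exceptional scales in this range.

\subsection{Comparison with the compatibility condition}

The compatibility constant of order $s$ is the largest $\phi\le1$ such that
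\begin{equation}\label{eq:compat}
 \phi^2\|h_T\|_1^2\le s\|Xh\|^2
 \quad\text{whenever } |T|\le s \text{ and } \|h_{T^c}\|_1\le3\|h_T\|_1 .
\end{equation}
A lower bound on $\phi$ is not sufficient for testing at the parametric rate.
Well-conditioned Gaussian designs have one for $s$ up to order $n/L$ \citep{rwy},
far beyond the barrier.

It is not necessary either. Let $p\le n$ and let $X^TX$ be block diagonal with
$s\times s$ blocks $\{(s+1)I-\mathbf 1\mathbf 1^T\}/s$. The inverse has diagonal
entries $2s/(s+1)$, so $D(\rho)\ge2^{-1/2}$ for all $\rho$. The indicator $h$ of
a block has $\|Xh\|=1$, so $\phi^2\le1/s$. This is why we use (\ref{eq:pilot})
in place of the Lasso as the initial estimator.

\section{Extensions}\label{sec:ext}

\subsection{Linear functionals and larger sparsity}

Beyond the barrier, $A$ is large and (\ref{eq:k}) loses more than logarithms. The
optimal error can still be found if $\beta$ is estimable in $\ell_1$-norm. For
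$c\in\R^p$, define the minimax error
\[
 \mathcal R_c(s)=\inf_f\sup_{\beta\in\Theta(s)}
 \big\{\E_\beta(f(Y)-c^T\beta)^2\big\}^{1/2}
\]
and the modulus of the $\ell_1$-ball,
\begin{equation}\label{eq:omega}
 \omega_c(t)=\max\{c^Th:\|Xh\|\le1,\ \|h\|_1\le t\}
 =\min_{w\in\R^n}\big\{\|w\|+t\|c-X^Tw\|_\infty\big\}.
\end{equation}
The second equality is convex duality.

\begin{theo}\label{theo:func}
Let $18L\le s\le p$. For every design and every $c$,
\[
 \mathcal R_c(s)\ge\omega_c(r_s)/4 .
\]
If the design satisfies (\ref{eq:compat}) with $\phi>0$, then for an absolute
constant $C$,
\[
 \frac{\omega_c(s)}{C\sqrt L}\ \le\ \mathcal R_c(s)\ \le\
 \frac{C\sqrt L}{\phi^2}\,\omega_c(s).
\]
The upper bound is attained by the Lasso with a linear correction.
\end{theo}

Thus one convex program gives the minimax error within a factor of order
$\phi^{-2}\log p$, for each design and each functional. The two logarithms agree
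with known rates in special cases. The upper one appears for the sum of a sparse
Gaussian mean with $p\ge s^3$ \citep{cct}. The lower one appears for a common
mean with $s=n^{3/4}$ shifted observations \citep{kg}.

\subsection{Unknown noise level}\label{sec:sigma}

All lower bounds remain true if $\sigma$ is unknown. The procedure can be adapted
without a further design condition.

\begin{prop}\label{prop:sigma}
There is an absolute constant $C_1$ with the following property. Suppose that
Step 1 finds a value $\rho$ and that
$\epsilon_n=C_1(\sqrt{L/n}+\rho L/n)\le1/20$. Apply Steps 2--4 to $Y/\hat\sigma$,
with the estimator $\hat\sigma$ constructed in the proof and with $2p^{-3}$ in
place of $p^{-3}$ in (\ref{eq:pval}). The resulting p-values are valid for all
$\beta\in\Theta(k)$ and $\sigma>0$. The bound (\ref{eq:power}) holds with
$|\beta_j|/\sigma$ in place of $|\beta_j|$ and an additional error of order
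$\epsilon_n\sqrt L+1/p$.
\end{prop}

\section{Discussion}

For a fixed design and Gaussian errors, the existence of uniformly valid p-values
with nearly parametric resolution is decided, up to logarithms, by the computable
function $D$. When such p-values exist, debiasing attains the best worst-case
power at a polylogarithmic cost in sparsity.

The results have three limits of scope. First, level and power are uniform over
the other coefficients, including small ones. The lower bounds do not apply if a
minimal signal strength is assumed, or if power is demanded only at particular
alternatives. Second, validity is conditional on the design. Averaging over a
random design with known covariance permits much larger sparsity \citep{jm18}.
Third, Theorem~\ref{theo:main} assumes that all coefficients are testable, and
the upper bound in Theorem~\ref{theo:func} assumes compatibility. For a single
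coefficient of a design with neither property we have only the lower bounds. We
also do not know the smallest power of $\log p$ that is possible in (\ref{eq:k}).

\appendix
\section{Proofs}

We use $2\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and
$\TV(\varepsilon,v+\varepsilon)\le0.4\|v\|$. By the Neyman--Pearson lemma,
$G(\alpha,\|v\|)$ is the maximal power at level $\alpha$ for testing $\calN(0,I)$
against the equal mixture of $\calN(v,I)$ and $\calN(-v,I)$. It is therefore
concave in $\alpha$, and it vanishes at $\alpha=0$. Consequently,
\begin{equation}\label{eq:G}
 |G(\alpha',d)-G(\alpha,d)|\le|\alpha'-\alpha|/\alpha,
 \qquad G(\alpha,d)\le\alpha+0.4\,d .
\end{equation}
It is also increasing in $d\ge0$.

\begin{proof}[Proof of Theorem \ref{theo:imit}]
Put $K=\lceil8L\rceil\le9L$. We construct the coordinates independently. Fix $l$,
and write $t=m_l$ and $\kappa_l=K|t|/\theta$.

If $\kappa_l>1/3$, take $\zeta^0_l=0$ and $\zeta^1_l=t$.

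Now let $\kappa_l\le1/3$, so that $|t|\le\theta/2$. Let $f$ be a polynomial of
degree at most $K$, with supremum norm $\|f\|_\infty$ on $[-\theta,\theta]$.
Bernstein's inequality $|f'(x)|\le K\|f\|_\infty(\theta^2-x^2)^{-1/2}$ gives
\[
 |f(t)-f(0)|\le2\kappa_l\|f\|_\infty .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure
$\mu=\mu^+-\mu^-$ on $[-\theta,\theta]$, of total variation at most $2\kappa_l$,
with $\int f\,d\mu=f(t)-f(0)$ for all such $f$. Taking $f=1$ shows that $\mu^+$
and $\mu^-$ have a common mass $\kappa'\le\kappa_l$. Define
\[
 \zeta^1_l\sim\frac{\delta_0+\mu^+}{1+\kappa'},\qquad
 t+\zeta^0_l\sim\frac{\delta_t+\mu^-}{1+\kappa'} .
\]
These two laws are supported on $[-\theta,\theta]$ and have the same moments up
to order $K$. Each of $\zeta^0_l$ and $\zeta^1_l$ is non-zero with probability at
most $\kappa'/(1+\kappa')\le\min\{\kappa_l,1/4\}$.

Property (iii) holds in both cases, and so does the second part of (i). In both
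cases $\Prob[\zeta_l^i\ne0]\le3\kappa_l$, so
\[
 \E\|\zeta^i\|_0\le27L\|m\|_1/\theta\le s/18 .
\]
Chernoff's bound gives
$\Prob[\|\zeta^i\|_0>s/3]\le(e/6)^{s/3}\le2^{-6L}\le p^{-4}$. This proves (i).

For (ii), let $\xi$ be an independent standard normal variable. We claim that
\begin{equation}\label{eq:one}
 \TV(m_l+\zeta^0_l+\xi,\ \zeta^1_l+\xi)\le p^{-4}.
\end{equation}
The distance is zero if $\kappa_l>1/3$. Otherwise, let $\Delta_i$ be the
difference of the $i$th moments of $m_l+\zeta_l^0$ and $\zeta_l^1$. Then
$\Delta_i=0$ for $i\le K$, and $|\Delta_i|\le2\theta^i$. The two laws in
(\ref{eq:one}) have densities with respect to $\calN(0,1)$ that differ by
$\sum_i\Delta_iH_i/i!$. Here the $H_i$ are the Hermite polynomials, which are
orthogonal with squared norms $i!$. By the Cauchy--Schwarz inequality, the square
of the distance is at most
\[
 \frac14\sum_{i>K}\frac{\Delta_i^2}{i!}
 \le\sum_{i>K}\Big(\frac{eL}{i}\Big)^i
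 \le\sum_{i>K}e^{-i}\le p^{-8},
\]
where we used $\theta^2\le L$ and $e/8<1/e$. This proves (\ref{eq:one}).

Finally, pass from $m+\zeta^0$ to $\zeta^1$ by replacing one coordinate at a
time. When coordinate $l$ is replaced, the other coordinates and the part of
$\varepsilon$ orthogonal to $X_l$ form a common independent summand. Since
$X_l^T\varepsilon\sim\calN(0,1)$, this step changes the law of the observation by
at most the distance in (\ref{eq:one}). Summing over $l$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:valid}]
There is nothing to prove if Step 1 fails. Otherwise write $D=D(\rho)$, and note
that (\ref{eq:cert}) implies $D>0$ and $\rho\ge4k$. Put $b_j=u_j^TX_j$ and
$\mu_j=\max_{l\ne j}|u_j^TX_l|$.

The fitted vector in (\ref{eq:D}) is the projection of $X_j$ onto the convex hull
of $\{\pm\rho X_l:l\ne j\}$. It maximizes $x\mapsto u_j^Tx$ over that hull, and
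the maximum is $\rho\mu_j$. Therefore $b_j=D_j(\rho)+\rho\mu_j$, which gives
\begin{equation}\label{eq:kkt}
 D_j(\rho)\le b_j\le1,\qquad \mu_j\le b_j/\rho .
\end{equation}

The variables $\xi_j=u_j^T\varepsilon$ are standard normal. The event
$\mathcal A=\{\max_j|\xi_j|\le\lambda\}$ has probability at least $1-p^{-3}$. On
$\mathcal A$, the true $\beta$ is feasible in (\ref{eq:pilot}). So
$h=\hat\beta-\beta$ satisfies $|u_j^TXh|\le2\lambda$, and (\ref{eq:kkt}) yields
\[
 |h_j|\le2\lambda/D+\|h\|_1/\rho\qquad\text{for all } j .
\]
Let $S$ be the support of $\beta$. From $\|\hat\beta\|_1\le\|\beta\|_1$ we get
\[
 \|h\|_1\le2\|h_S\|_1\le4k\lambda/D+\|h\|_1/2 .
\]
Hence
\begin{equation}\label{eq:l1}
 \|h\|_1\le8k\lambda/D\le\eta\rho,\qquad
 |Z_j-b_j\beta_j-\xi_j|\le\mu_j\|h\|_1\le\eta .
\end{equation}

Let $\beta_j=0$. The event $\tilde P_j\le\alpha$ is impossible for
$\alpha\le p^{-3}$. For larger $\alpha<1$, on $\mathcal A$ it implies
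$2\bar\Phi(|\xi_j|)\le\alpha-p^{-3}$. Its probability is thus at most $\alpha$.
FWER control follows from the union bound. The FDR rule is the procedure of
\citet[Theorem 1.3]{by}, which controls the FDR for valid p-values under
arbitrary dependence.

For the power, put $\alpha'=\alpha-p^{-3}$. On $\mathcal A$, we have
$\tilde P_j\le\alpha$ as soon as $|b_j\beta_j+\xi_j|\ge z_{\alpha'/2}+2\eta$. The
density of $|b_j\beta_j+\xi_j|$ is at most $0.8$. The power is therefore at least
$G(\alpha',b_j|\beta_j|)-1.6\eta-p^{-3}$. Now (\ref{eq:power}) follows from
(\ref{eq:G}) and (\ref{eq:kkt}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:env}]
Here and below, note that $18L\le p$ forces $p>70$. Let $\gamma$ attain
$D_j(r_s/a)$. Put $m=a\gamma$ and $v=aX_j-Xm$. Then $m_j=0$, $\|m\|_1\le r_s$ and
$\|v\|=aD_j(r_s/a)$.

Apply Theorem~\ref{theo:imit} with $\theta=\sqrt L$. Take $\zeta^0,\zeta^1$ and
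copies $\bar\zeta^0,\bar\zeta^1$, all independent, and define
\[
 \beta^{\circ}=\zeta^0+\zeta^1,\qquad
 \beta^{+}=ae_j+\zeta^0+\bar\zeta^0,\qquad
 \beta^{-}=-ae_j+\zeta^1+\bar\zeta^1 .
\]
Their $j$th coordinates are $0$, $a$ and $-a$. Each vector lies in $\Theta(s)$
with probability at least $1-2p^{-4}$. We can write
\begin{align*}
 X\beta^++\varepsilon&=v+X\zeta^0+(Xm+X\bar\zeta^0+\varepsilon),\\
 X\beta^-+\varepsilon&=-v-Xm+X\zeta^1+(X\bar\zeta^1+\varepsilon).
\end{align*}
Applying property (ii) to the terms in parentheses gives
\begin{equation}\label{eq:three}
 \TV\big(X\beta^\pm+\varepsilon,\ \pm v+X\beta^\circ+\varepsilon\big)\le p^{-3}.
\end{equation}

Let $\varphi$ have level $\alpha$ on $\Theta(s)$ and worst-case power $\pi$ at
$|\beta_j|=a$. Define the test $\bar\varphi(y)=\E\varphi(y+X\beta^\circ)$. Under
$\calN(0,I)$ it rejects with probability at most $\alpha+2p^{-4}$. By
(\ref{eq:three}), under each of $\calN(\pm v,I)$ it rejects with probability at
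least $\pi-2p^{-4}-p^{-3}$. The Neyman--Pearson lemma and (\ref{eq:G}) give
\[
 \pi\le G(\alpha,\|v\|)+2p^{-2}+2p^{-4}+p^{-3}\le G(\alpha,\|v\|)+1/p .
\]
If the design is $(s,A)$-testable, this bound and (\ref{eq:G}) imply
$3/4\le1/4+0.4AD_j(r_s/A)+1/p$. Hence $AD_j(r_s/A)\ge1$ for all $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:fdr}]
Fix $j$. Put $\theta=1/(8\sqrt L)$ and $r=s\theta/(500L)=s/(4000L^{3/2})$. Let
$\gamma$ attain $D_j(r/A)$, and apply Theorem~\ref{theo:imit} to $m=A\gamma$.
Write $\E_0$ for expectation when $\beta=Ae_j+\zeta^0$, and $\E_1$ when
$\beta=\zeta^1$. The two laws of $Y$ are within $p^{-3}+0.4d$ in total variation,
where $d=AD_j(r/A)$.

Let $\psi_l=1\{l\in\hat S\}/\max\{1,|\hat S|\}$, averaged over any randomization
of the rule. Under both priors, FDR control and property (i) give
\begin{equation}\label{eq:bayesfdr}
 \sum_l\E_i\big[\psi_l1\{\beta_l=0\}\big]\le0.1+p^{-4}.
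\end{equation}
Since $\beta_j=0$ under the second prior,
\begin{equation}\label{eq:psij}
 \E_0\psi_j\le0.1+p^{-4}+p^{-3}+0.4d .
\end{equation}

Next take $l\ne j$ and work under the first prior, conditionally on all
coefficients except $\beta_l$. Put $y=X_l^T(Y-\sum_{i\ne l}X_i\beta_i)$, which is
distributed as $\calN(\beta_l,1)$. Recall that $|\beta_l|\le1/(4\sqrt L)$. So
$|y|>4\sqrt L$ has probability at most $p^{-4}$. On the complementary event, the
likelihood ratio $\exp(ty-t^2/2)$ of any possible value $\beta_l=t$ against
$\beta_l=0$ is at most $e$. The prior odds of $\beta_l\ne0$ are at most $1/3$.
Hence
\[
 \E_0\big[\psi_l1\{\beta_l\ne0\}\big]
 \le\frac e3\,\E_0\big[\psi_l1\{\beta_l=0\}\big]+p^{-4}.
\]
Together with (\ref{eq:bayesfdr}), this gives
$\sum_{l\ne j}\E_0\psi_l\le0.2+2p^{-4}+p^{-3}$.

The sum of $\E_0\psi_l$ over all $l$ is the probability that $\hat S$ is not
empty, which is at least $3/4-p^{-4}$. Using (\ref{eq:psij}), we obtain
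$0.4d\ge0.45-6p^{-3}$. Therefore $d\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Note that $\rho_s=r_s/(5A\sqrt L)\le r_s/A$. Theorem~\ref{theo:env} gives
$D(\rho_s)\ge1/A$, and in particular $A\ge1$. By (\ref{eq:k}),
$\rho_s/(2A)\ge8k\lambda/\eta$. So $1\le\rho_s\le p$, and the integer
$\lfloor\rho_s\rfloor\ge\rho_s/2$ satisfies (\ref{eq:cert}). Step 1 therefore
finds some $\rho\le\rho_s$. As $D_j(\rho)\ge D_j(\rho_s)$, the second inequality
in (\ref{eq:main}) follows from (\ref{eq:power}).

If $a\le5A\sqrt L$, then $r_s/a\ge\rho_s$, and the first inequality follows from
Theorem~\ref{theo:env}. If $a>5A\sqrt L$, then $aD_j(\rho_s)\ge5\sqrt L$, whereas
$z_{\alpha/2}\le2\sqrt L$. In this case $G(\alpha,aD_j(\rho_s))\ge1-1/p$, and the
first inequality holds because $\Pi_j\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:equiv}]
Clearly (e) implies (c), and (c) implies (b) and (d). Theorems~\ref{theo:env}
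and~\ref{theo:fdr}, applied at sparsity $k$, show that each of (b) and (d)
implies (a) with a larger constant.

Assume (a) with constant $C$, and put $k=\lfloor s/L^{2C+1}\rfloor$. For large
$p$, the integer $\lfloor s/L^C\rfloor$ satisfies (\ref{eq:cert}) with
$\eta=0.1$. So Step 1 finds a value $\rho$ with $D(\rho)\ge L^{-C}$. By
(\ref{eq:power}) at level $\alpha/p$, a variable with $|\beta_j|\ge L^{2C+1}$ is
selected with probability at least $0.8-o(1)$. FWER control holds by
Theorem~\ref{theo:valid}. This is (e) with constant $2C+1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:same}]
The design is also $(s',A)$-testable for $s'\le s$. Use the first inequality of
(\ref{eq:main}) at sparsity $k$, whose proof does not need (\ref{eq:k}), and the
second at sparsity $Qk$. The claim follows for every $k$ with
$D_j(\rho_k)/D_j(\rho_{Qk})\le1+\delta$.

On $[0,\rho_s]$, the function $\log D_j$ is non-increasing with values in
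$[-\log A,0]$. Summing over the powers of two $k$ in the stated range, and
telescoping, gives
\[
 \sum_k\log\frac{D_j(\rho_k)}{D_j(\rho_{Qk})}\le(\log_2Q)(\log A).
\]
All terms are non-negative, and each exceptional $k$ contributes more than
$\log(1+\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:barrier}]
Take any $2n$ columns. Let $M$ be the orthogonal projection of $\R^{2n}$ onto the
null space of the corresponding submatrix. Its trace is at least $n$, so
$M_{jj}\ge1/2$ for some $j$. The null vector $h=Me_j/M_{jj}$ has $h_j=1$ and
$\|h\|^2=1/M_{jj}\le2$. Thus $\|h\|_1\le2\sqrt n$ and $D_j(2\sqrt n)=0$.

Every set of $2n$ indices contains such a $j$, which proves the first claim. The
second follows from Theorem~\ref{theo:env}, since $r_s/a\ge2\sqrt n$ and
$G(\alpha,0)=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:func}]
\emph{Lower bound.} Let $f$ have root mean squared error at most $R<\infty$ on
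$\Theta(s)$, and put $g(x)=\E f(x+\varepsilon)$. By the Cauchy--Schwarz
inequality, applied to the Gaussian likelihood ratio,
\begin{equation}\label{eq:cr}
 |g(X\beta+v)-g(X\beta)|\le R\sqrt{e-1}
 \qquad\text{for }\beta\in\Theta(s),\ \|v\|\le1 .
\end{equation}
Comparing $\beta=0$ with $\beta=e_l$ shows that
$\|c\|_\infty\le(2+\sqrt{e-1})R\le4R$.

Let $h$ attain $\omega_c(r_s)$, and apply Theorem~\ref{theo:imit} with $m=h$ and
$\theta=\sqrt L$. By (iii), $\|\zeta^i\|_1\le3p\sqrt L$, so
$|c^T\zeta^i|\le F:=12Rp\sqrt L$. Truncate $f$ to $[-F,F]$ and redefine $g$
accordingly. This does not increase the error at any value of $\zeta^0$ or
$\zeta^1$. So (\ref{eq:cr}) remains true at those values that lie in $\Theta(s)$.
Properties (i) and (ii) now give
\begin{align*}
 |\E g(X\zeta^i)-c^T\E\zeta^i|&\le R+2Fp^{-4}\qquad(i=0,1),\\
 |\E g(X\zeta^1)-\E g(X\zeta^0+Xh)|&\le2Fp^{-3},\\
 |\E g(X\zeta^0+Xh)-\E g(X\zeta^0)|&\le R\sqrt{e-1}+2Fp^{-4}.
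\end{align*}
Since $\E\zeta^1-\E\zeta^0=h$ and $p>70$,
\[
 \omega_c(r_s)=c^Th\le(2+\sqrt{e-1})R+8Fp^{-3}\le4R .
\]

\emph{Upper bound.} Let $\tilde\beta$ minimize
$\|Y-Xb\|^2/2+\lambda_1\|b\|_1$, with $\lambda_1=2\sqrt{10L}$. For
$h=\tilde\beta-\beta$ and the support $S$ of $\beta$,
\[
 \|Xh\|^2/2+\lambda_1\|h_{S^c}\|_1\le\varepsilon^TXh+\lambda_1\|h_S\|_1 .
\]
The event $\mathcal B=\{\|X^T\varepsilon\|_\infty\le\lambda_1/2\}$ fails with
probability at most $p^{-4}$. On $\mathcal B$, the vector $h$ lies in the cone of
(\ref{eq:compat}) and $\|Xh\|^2\le3\lambda_1\|h_S\|_1$. Hence
$\|h\|_1\le12\lambda_1s/\phi^2$.

Off $\mathcal B$, use $\varepsilon^TXh\le V+\|Xh\|^2/4$, where $V$ is the squared
norm of the projection of $\varepsilon$ onto the column space of $X$. If
$V\ge\lambda_1\|h_S\|_1$, then $\|h\|_1\le3V/\lambda_1$. Otherwise
$\|h_{S^c}\|_1\le2\|h_S\|_1$ and $\|Xh\|^2\le8\lambda_1\|h_S\|_1$, so that
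$\|h\|_1\le24\lambda_1s/\phi^2$. The variable $V$ is chi-squared with at most $p$
degrees of freedom, and therefore
$\E[V^21_{\mathcal B^c}]\le(\E V^4)^{1/2}p^{-2}$ is bounded. Altogether,
\[
 (\E\|h\|_1^2)^{1/2}\le t:=Cs\sqrt L/\phi^2 .
\]

Let $w$ attain the minimum in (\ref{eq:omega}) for this $t$. The estimator
$c^T\tilde\beta+w^T(Y-X\tilde\beta)$ has error $w^T\varepsilon+(c-X^Tw)^Th$. By
Minkowski's inequality, its root mean squared error is at most $\omega_c(t)$.
Finally, $\omega_c$ is concave with $\omega_c(0)=0$. Thus
$\omega_c(r_s)\ge(r_s/s)\omega_c(s)$ and $\omega_c(t)\le(t/s)\omega_c(s)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sigma}]
For $t>0$, solve (\ref{eq:pilot}) with $\lambda t$ in place of $\lambda$. Let $T$
index the $k$ coordinates of the solution that are largest in absolute value.
Project $Y$ and the columns onto the orthogonal complement of the span of $X_T$,
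and normalize the non-zero projected columns. Run $\rho$ steps of the orthogonal
greedy algorithm, and call the residual sum of squares $\mathrm{RSS}(t)$. Define
\[
 t_0^2=\frac{\|Y\|^2}{n(1-\epsilon_n)},\qquad
 t_{i+1}^2=\frac{\mathrm{RSS}(t_i)}{n(1-\epsilon_n)} .
\]
Stop at the first $i$ with $t_{i+1}^2\ge t_i^2/2$, and put $\hat\sigma=t_{i+1}$.

Let $S$ be the support of $\beta$, and let $M_U$ be the projection onto the
orthogonal complement of the span of $X_U$. Chi-squared tail bounds and a union
bound show the following, if $C_1$ is large enough. With probability at least
$1-2p^{-3}$,
\[
 \max_j|u_j^T\varepsilon|\le\lambda\sigma,\qquad
 \|\varepsilon\|^2\le n\sigma^2(1+\epsilon_n),\qquad
 \min_{|U|\le k+\rho}\|M_{U\cup S}\,\varepsilon\|^2\ge n\sigma^2(1-\epsilon_n).
\]
We work on this event. Since $\|M_UY\|\ge\|M_{U\cup S}\,\varepsilon\|$, every
$t_i$ is at least $\sigma$. In particular, the iteration stops after at most
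$1+2\log_2(t_0/\sigma)$ steps.

For $t\ge\sigma$, the argument for (\ref{eq:l1}) shows that the error $h$ of the
linear program satisfies $\|h\|_1\le\rho t$. The choice of $T$ implies
\[
 \|\beta_{T^c}\|_1\le\|h_{S\setminus T}\|_1+\|h_{T\setminus S}\|_1\le\rho t .
\]
We use Theorem 2.3 of \citet{bcdd}. It states that $N$ steps of the orthogonal
greedy algorithm, applied to a vector $y$, leave a squared residual of at most
$\|y-x\|^2+4B^2/N$, for any combination $x$ of the unit dictionary vectors with
coefficients of $\ell_1$-norm at most $B$. With $y=M_TY$ and $x=M_TX\beta$, we
get $\mathrm{RSS}(t)\le\|\varepsilon\|^2+4\rho t^2$. As $4\rho/n\le\epsilon_n$,
the stopping rule gives
\[
 (1-\epsilon_n)\hat\sigma^2\le(1+\epsilon_n)\sigma^2+2\epsilon_n\hat\sigma^2 .
\]
Hence $\sigma\le\hat\sigma\le(1+3\epsilon_n)\sigma$.

For the data $Y/\hat\sigma$, the bound (\ref{eq:l1}) becomes
$|Z_j-(b_j\beta_j+u_j^T\varepsilon)/\hat\sigma|\le\eta$. Validity follows as in
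Theorem~\ref{theo:valid}, because $\hat\sigma\ge\sigma$. In the power
calculation, $\alpha'$ becomes $\alpha-2p^{-3}$. The threshold
$z_{\alpha'/2}+2\eta$, which is of order at most $\sqrt L$, is multiplied by at
most $1+3\epsilon_n$. This gives the stated additional error.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong et~al.(2020)]{akk}
Armstrong, T., M.~Koles\'ar, and S.~Kwon (2020).
Bias-aware inference in regularized regression models. arXiv:2012.14823.

\bibitem[Barron et~al.(2008)]{bcdd}
Barron, A., A.~Cohen, W.~Dahmen, and R.~DeVore (2008).
Approximation and learning by greedy algorithms.
{\em Annals of Statistics 36}, 64--94.

\bibitem[Benjamini and Yekutieli(2001)]{by}
Benjamini, Y. and D.~Yekutieli (2001).
The control of the false discovery rate in multiple testing under dependency.
{\em Annals of Statistics 29}, 1165--1188.

\bibitem[B\"uhlmann(2013)]{buhlmann}
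B\"uhlmann, P. (2013).
Statistical significance in high-dimensional linear models.
{\em Bernoulli 19}, 1212--1242.

\bibitem[Cai and Guo(2017)]{cg}
Cai, T. and Z.~Guo (2017).
Confidence intervals for high-dimensional linear regression: minimax rates and
adaptivity. {\em Annals of Statistics 45}, 615--646.

\bibitem[Cai and Jin(2010)]{cj}
Cai, T. and J.~Jin (2010).
Optimal rates of convergence for estimating the null density and proportion of
nonnull effects in large-scale multiple testing.
{\em Annals of Statistics 38}, 100--145.

\bibitem[Cai and Low(2004)]{cl04}
Cai, T. and M.~Low (2004).
Minimax estimation of linear functionals over nonconvex parameter spaces.
{\em Annals of Statistics 32}, 552--576.

\bibitem[Cai and Low(2011)]{cl11}
Cai, T. and M.~Low (2011).
Testing composite hypotheses, Hermite polynomials and optimal estimation of a
nonsmooth functional. {\em Annals of Statistics 39}, 1012--1041.

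\bibitem[Carpentier et~al.(2021)]{cdrv}
Carpentier, A., S.~Delattre, E.~Roquain, and N.~Verzelen (2021).
Estimating minimum effect with outlier selection.
{\em Annals of Statistics 49}, 272--299.

\bibitem[Chen et~al.(2026)]{cltz}
Chen, Z., J.~Li, K.~Tian, and Y.~Zhu (2026).
Separating oblivious and adaptive models of variable selection.
arXiv:2602.16568.

\bibitem[Collier et~al.(2017)]{cct}
Collier, O., L.~Comminges, and A.~Tsybakov (2017).
Minimax estimation of linear and quadratic functionals on sparsity classes.
{\em Annals of Statistics 45}, 923--958.

\bibitem[Donoho(1994)]{donoho}
Donoho, D. (1994). Statistical estimation and optimal recovery.
{\em Annals of Statistics 22}, 238--270.

\bibitem[Jankov\'a and van~de Geer(2018)]{jvdg}
Jankov\'a, J. and S.~van~de Geer (2018).
Semiparametric efficiency bounds for high-dimensional models.
{\em Annals of Statistics 46}, 2336--2359.

\bibitem[Javanmard and Montanari(2014)]{jm14}
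Javanmard, A. and A.~Montanari (2014).
Confidence intervals and hypothesis testing for high-dimensional regression.
{\em Journal of Machine Learning Research 15}, 2869--2909.

\bibitem[Javanmard and Montanari(2018)]{jm18}
Javanmard, A. and A.~Montanari (2018).
Debiasing the Lasso: optimal sample size for Gaussian designs.
{\em Annals of Statistics 46}, 2593--2622.

\bibitem[Juditsky and Nemirovski(2011)]{jn}
Juditsky, A. and A.~Nemirovski (2011).
Accuracy guarantees for $\ell_1$-recovery.
{\em IEEE Transactions on Information Theory 57}, 7818--7839.

\bibitem[Kotekal and Gao(2024)]{kg}
Kotekal, S. and C.~Gao (2024).
Optimal estimation of the null distribution in large-scale inference.
arXiv:2401.06350.

\bibitem[Lepski et~al.(1999)]{lns}
Lepski, O., A.~Nemirovski, and V.~Spokoiny (1999).
On estimation of the $L_r$ norm of a regression function.
{\em Probability Theory and Related Fields 113}, 221--253.

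\bibitem[Meinshausen et~al.(2009)]{mmb}
Meinshausen, N., L.~Meier, and P.~B\"uhlmann (2009).
P-values for high-dimensional regression.
{\em Journal of the American Statistical Association 104}, 1671--1681.

\bibitem[Raskutti et~al.(2010)]{rwy}
Raskutti, G., M.~Wainwright, and B.~Yu (2010).
Restricted eigenvalue properties for correlated Gaussian designs.
{\em Journal of Machine Learning Research 11}, 2241--2259.

\bibitem[van~de Geer(2019)]{vdg19}
van~de Geer, S. (2019). On the asymptotic variance of the debiased Lasso.
{\em Electronic Journal of Statistics 13}, 2970--3008.

\bibitem[van~de Geer et~al.(2014)]{vdg14}
van~de Geer, S., P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure (2014).
On asymptotically optimal confidence regions and tests for high-dimensional
models. {\em Annals of Statistics 42}, 1166--1202.

\bibitem[Wasserman and Roeder(2009)]{wr}
Wasserman, L. and K.~Roeder (2009). High-dimensional variable selection.
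{\em Annals of Statistics 37}, 2178--2201.

\bibitem[Xie and Huang(2026)]{xh}
Xie, J. and D.~Huang (2026).
Linear functional testing with general loadings in sparse regression: separation
rates and computational barriers. arXiv:2605.21360.

\bibitem[Zhang and Zhang(2014)]{zz}
Zhang, C.-H. and S.~Zhang (2014).
Confidence intervals for low dimensional parameters in high dimensional linear
models. {\em Journal of the Royal Statistical Society Series B 76}, 217--242.

\end{thebibliography}
\end{document}
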